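# A converse to Noll's convergence theorem for subgradient-oriented descent on semi-algebraic functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Noll proved that subgradient-oriented descent with memorized stepsize converges to a critical point if the objective has bounded level sets, the strong Kurdyka-Łojasiewicz property and a strict standard model. We prove a converse for locally Lipschitz semi-algebraic functions of $n\ge2$ variables. The standard model is strict if and only if no run of the method has a non-critical accumulation point, after any affine change of variables and any linear tilt. This holds for all parameter values, provided the metrics of the method may vary, however little. For definable functions and large condition numbers we determine the worst distance from criticality over all tilts, up to constants depending only on the algorithm. If the stepsize is restarted above a fixed threshold, the converse is false.

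**Key words:** Non-smooth optimization, subgradient-oriented descent, strict model, upper $C^1$ function, memorized stepsize, semi-algebraic function.

## 1 Introduction

A backtracking descent method applied to a non-smooth function may *jam*, that is, converge to a point which is not Clarke critical. Noll [10] excludes this for subgradient-oriented methods on the class $\mathscr S$ of functions with a strict standard model, which contains the upper $C^1$ functions. His introduction asserts that convergence is confined to $\mathscr S$, and supports this by one piecewise affine example. Here we ask whether $\mathscr S$ can be enlarged.

A particular $f\notin\mathscr S$ may be harmless by accident. The euclidean norm, for instance, is non-strict only at its minimizer. We therefore consider $f$ together with its *affine variants*
$$F(y)=f(q+Ay)+v^\top y,\qquad A \text{ invertible},$$
which belong to $\mathscr S$ exactly when $f$ does. Let $f$ be locally Lipschitz on $\mathbb R^n$, $n\ge2$. The answer depends on how the stepsize is managed.

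* With memorized stepsize, *every* semi-algebraic $f\notin\mathscr S$ has an affine variant on which the method can jam, from an open set of initial data. The metrics are chosen adversarially, but within an arbitrarily small prescribed neighborhood of the euclidean one (Theorem 1).
* For definable $f$, memorized stepsize and large condition numbers, the worst value of $\operatorname{dist}(0,\partial f(\bar x)+v)$ at a limit point $\bar x$, over all tilts $v$, has the order of the defect of strictness at $\bar x$ times the square root of the condition number (Theorem 2).
* With the small stepsize safeguard, Clarke regularity of $-f$ already excludes jamming. This condition holds for some semi-algebraic functions outside $\mathscr S$ (Theorem 3 and Example 1).

The negative results we know of concern particular functions with a convex kink. They include the examples of Wolfe [13] and of Hiriart-Urruty and Lemaréchal [8], the adaptation of the latter in [10], and the analysis of $a|x_1|+\sum_{i\ge2}x_i$ by Asl and Overton [4]. A function outside $\mathscr S$ need not have a kink. It may be differentiable everywhere and analytic off one point. Our main task is to find a trap in every such function.

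On the positive side, Apkarian *et al.* [2] treat trust-region methods for upper $C^1$ functions and, in part, for $\mathscr S$. Recent work on non-monotone linesearches [3, 9] assumes the stronger upper $C^2$ property. Memorized stepsizes for smooth functions are studied in [11]. We are not aware of an earlier necessity theorem for these classes.

Sections 2 and 3 recall the algorithm and give an upper bound. Section 4 finds a normal form for non-strict functions, which section 5 uses to prove the converse. Section 6 contains the quantitative lower bound, section 7 treats the safeguard, and section 8 gives limiting examples.

## 2 The algorithm

Throughout, $f:\mathbb R^n\to\mathbb R$ is locally Lipschitz, with Clarke subdifferential $\partial f$ and Clarke directional derivative $f^\circ$. We write $\Omega_f$ for the open set of points near which $f$ is $C^1$.

Definable means definable in an o-minimal expansion of the real field. We use curve selection, the monotonicity theorem and the inequality $\dim(\overline X\setminus X)<\dim X$; see [7]. If $f$ is definable, then it has directional derivatives, and the complement of $\Omega_f$ has dimension $<n$. Hence $\partial f(x)$ is the convex hull of the limits of gradients at points of $\Omega_f$ tending to $x$ [6, Thm. 2.5.1].

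We restate Algorithms 1 and 2 of [10], omitting the optional upper bound on the stepsize. The parameters are
$$0<\gamma<\tilde\gamma<1,\quad \gamma<\Gamma<1,\quad 0<\theta<\Theta<1,\quad 0<c<C,\quad \underline t\ge0 .$$
Put $\chi=C/c$, and call a symmetric matrix $P$ *admissible* if $c^2I\preceq P\preceq C^2I$.

**Algorithm.** Given $x=x^j$ and $t^\sharp_j>0$, stop if $0\in\partial f(x)$. Otherwise:

1. Obtain a non-empty compact set $\mathcal G\subset\partial f(x)$ from an oracle depending on $x$. Choose an admissible $P=P_j$ and put $t=t_j^\sharp$.
2. Let the trial step $d$ minimize $\max_{g\in\mathcal G}g^\top d+\frac1{2t}d^\top Pd$. Put
$$\pi=-\max_{g\in\mathcal G}g^\top d,\qquad \rho=\frac{f(x)-f(x+d)}{\pi},\qquad \tilde\rho=\frac{-f^\circ(x,d)}{\pi}.$$
3. If $\rho<\gamma$, update $\mathcal G$ within $\partial f(x)$ by the cutting plane and aggregation rules of [10]. If in addition $\tilde\rho\ge\tilde\gamma$, multiply $t$ by a backtracking factor in $[\theta,\Theta]$. Return to step 2.
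4. If $\rho\ge\gamma$, put $x^{j+1}=x+d$ and $t_j=t$. Put $t^\sharp_{j+1}=\max\{\underline t,t/\theta\}$ if $\rho\ge\Gamma$, and $t^\sharp_{j+1}=\max\{\underline t,t\}$ otherwise.

The stepsize is *memorized* if $\underline t=0$ and *safeguarded* if $\underline t>0$. A *run* is an infinite sequence $x^j$ produced in this way. The rules for updating $\mathcal G$ will play no role.

By the optimality condition in step 2 there is $g^*\in\partial f(x)$ with
$$d=-tP^{-1}g^*,\qquad \pi=-g^{*\top}d\ge\chi^{-1}\|g^*\|\|d\|. \tag{1}$$
At $x\in\Omega_f$ we have $\tilde\rho=1$, so steps 2 and 3 are ordinary Armijo backtracking along $-P^{-1}\nabla f(x)$, which terminates. If $\underline t=0$, multiplying $f$, or both $c$ and $C$, by a positive constant only rescales the stepsizes.

The usual trapping argument (cf. [1]) shows that non-critical accumulation points arise only through jamming.

**Lemma 1.** *If a run has a non-critical accumulation point $\bar x$, then $x^j\to\bar x$ and*
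$$\sum_{i\ge j}\big(t_i+\|x^{i+1}-x^i\|\big)=O(\|x^j-\bar x\|).$$

**Proof:** Subgradients are bounded away from $0$ on some ball $B(\bar x,r)$. By (1) and $\rho\ge\gamma$ there is $K$ such that
$$t_i+\|x^{i+1}-x^i\|\le K\big(f(x^i)-f(x^{i+1})\big)$$
whenever $x^i$ is in this ball. Since $f(x^i)\downarrow f(\bar x)$, some $j$ satisfies $\|x^j-\bar x\|+K(f(x^j)-f(\bar x))<r$. By induction all later iterates lie in the ball. Summation and the Lipschitz property finish the proof. □

## 3 The defect of strictness

**Definition 1.** *The defect of strictness of $f$ at $\bar x$ is*
$$\sigma_f(\bar x)=\limsup_{x,y\to\bar x,\ x\ne y}\frac{[f(y)-f(x)-f^\circ(x,y-x)]_+}{\|y-x\|}.$$

The standard model $f(x)+f^\circ(x,y-x)$ is strict at $\bar x$ in the sense of [10] exactly when $\sigma_f(\bar x)=0$. Thus $\mathscr S=\{f:\sigma_f\equiv0\}$. The defect is unchanged by tilts.

By Spingarn [12], $f$ is upper $C^1$ if and only if, for every $\bar x$ and $\epsilon>0$,
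$$f(y)\le f(x)+g^\top(y-x)+\epsilon\|y-x\| \tag{2}$$
for all $x,y$ near $\bar x$ and all $g\in\partial f(x)$. Remark 3 of [10] compares this property with strictness. The two differ in general, as is seen from a function on the line with $\partial f\equiv[-1,1]$ (cf. [2]). For definable functions they agree.

**Proposition 1.** *A definable $f$ belongs to $\mathscr S$ if and only if it is upper $C^1$.*

**Proof:** Clearly (2) implies strictness. Conversely, strictness gives (2) for $x\in\Omega_f$. Limits and convex combinations of gradients then give it for all $x$ and $g$. □

The next bound is Noll's argument [10, proof of Thm. 2, part 9] with the constants retained.

**Proposition 2.** *Every accumulation point $\bar x$ of a run satisfies*
$$\operatorname{dist}(0,\partial f(\bar x))\le\frac{\chi\,\sigma_f(\bar x)}{\tilde\gamma-\gamma}.$$

**Proof:** We may assume that $\bar x$ is not critical. Then $x^j\to\bar x$ and $t_j\to0$. As $t^\sharp_{j+1}\ge t_j$, the stepsize is reduced at infinitely many $x^j$. Let $d_j$ be the trial step causing the last reduction at such an $x^j$. Its stepsize is at most $t_j/\theta$, so $d_j\to0$. By (1),
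$$f(x^j+d_j)-f(x^j)-f^\circ(x^j,d_j)=(\tilde\rho-\rho)\pi\ge(\tilde\gamma-\gamma)\chi^{-1}\|g_j^*\|\|d_j\|.$$
The claim follows because the $g_j^*$ accumulate in $\partial f(\bar x)$. □

## 4 Grooves

In this section $f$ is semi-algebraic. Let $p(s)\to q$ and $0<\ell(s)\to0$ be semi-algebraic curves, as $s\to0^+$. The functions
$$f_s(u)=\frac{f(p(s)+\ell(s)u)-f(p(s))}{\ell(s)}$$
converge pointwise by the monotonicity theorem, and locally uniformly by the Lipschitz property. Their limit $h$ is semi-algebraic and Lipschitz. We call it a *blow-up* of $f$.

**Lemma 2.** *There is a closed semi-algebraic set $\Sigma$ of dimension $<n$ such that $h$ is $C^1$ off $\Sigma$ and the following holds. For each compact set disjoint from $\Sigma$, the $f_s$ are $C^1$ near that set for small $s$, and $\nabla f_s\to\nabla h$ uniformly on it.*

**Proof:** The set $B=\{(s,u):s>0,\ u\notin\Omega_{f_s}\}$ has dimension $\le n$. Hence $\Sigma_1=\{u:(0,u)\in\overline B\}$ has dimension $<n$.

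The graph of $(s,u)\mapsto\nabla f_s(u)$, defined off $B$, has dimension $n+1$. The part of its closure in $\{s=0\}$ therefore has dimension $\le n$. Its fibre over $u$ is thus finite for $u$ outside a semi-algebraic set $\Sigma_2$ of dimension $<n$.

Put $\Sigma=\Sigma_1\cup\overline{\Sigma_2}$. For $u\notin\Sigma$, the fibre is the cluster set of a bounded continuous map on shrinking half-balls. It is therefore connected, and so a single point. Thus $\nabla f_s(u)$ extends continuously to $s=0$ off $\Sigma$, and the extension must be $\nabla h$. □

Non-strictness compares a chord with a tangent, and the discrepancy could be spread over many scales. The next lemma locates a definite part of it at a single scale.

**Lemma 3.** *If $f\notin\mathscr S$, then some blow-up of $f$ is not concave.*

**Proof:** 1) Curve selection gives $\epsilon>0$ and semi-algebraic curves $x(s)\to\bar x$, $0<\lambda(s)\to0$ and $e(s)\to e$, with $\|e(s)\|=1$, such that
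$$m(s):=\frac{f(x(s)+\lambda(s)e(s))-f(x(s))}{\lambda(s)}\ge f^\circ(x(s),e(s))+\epsilon .$$
Let $m=\lim m(s)$ and $I=[m-2\epsilon/3,\,m-\epsilon/3]$. For small $s$ and $\mu\in I$ consider
$$r\mapsto f(x(s)+re(s))-\mu r,\qquad 0\le r\le\lambda(s).$$
This function has a negative right derivative at $0$, and is larger at $\lambda(s)$ than at $0$. Its smallest minimizer $T(s,\mu)$ is therefore interior. The function $T$ is semi-algebraic and non-decreasing in $\mu$.

2) Suppose $T(s,\mu)=T(s,\mu')$ for some such $s$ and some $\mu<\mu'$. At $q=x(s)+T(s,\mu)e(s)$ we then have
$$f'(q,e(s))+f'(q,-e(s))\ge\mu'-\mu>0.$$
So $f'(q,\cdot)$, the blow-up along the constant curve $q$, is not concave.

3) Otherwise, for all $\mu<\mu'$ the difference $T(s,\mu')-T(s,\mu)$ is asymptotic to a positive multiple of a power of $s$. Only finitely many exponents occur. Indeed, the graphs of these functions of $s$ lie in algebraic curves of bounded degree, and the exponents are read off from their Newton polygons. By Ramsey's theorem there are $\mu_1<\mu_2<\mu_3<\mu_4$ in $I$ such that all six pairs have the same exponent.

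Write $T_i=T(s,\mu_i)$, and let $h$ be the blow-up along $p=x(s)+T_1e(s)$ with $\ell=T_4-T_1$. For $i=2,3$ the ratio $(T_i-T_1)/\ell$ has a limit in $(0,1)$. This limit minimizes $r\mapsto h(re)-\mu_ir$ over $[0,1]$. A concave function with an interior minimum is constant, and these two functions cannot both be constant. Hence $h$ is not concave. □

We now obtain a narrow valley whose cross-section is close to $|u_1|$ or to $u_1^2$.

**Proposition 3.** *Let $n\ge2$ and let $f\notin\mathscr S$ be semi-algebraic. There exist $\nu\in\{1,2\}$ and $K\ge1$ with the following property. For all $R\ge3$ and $\kappa>0$ there are a positive multiple $H$ of an affine variant of $f$, a closed ball $U$ about $0$, and $C^1$ maps $p:(0,z_0)\to\mathbb R^n$ and $\ell:(0,z_0)\to(0,\infty)$, both tending to $0$ as $z\to0$, with*
$$p_n(z)=z,\qquad\|p'(z)-e_n\|\le\kappa,\qquad 0\le\ell'(z)\le\kappa,$$
*such that every $y=p(z)+\ell(z)u$ with $\|u\|\le R$ lies in $U$, and:*

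(G1) $\big|H(y)-H(p(z))-\ell(z)|u_1|^\nu\big|\le\kappa\ell(z)$.

(G2) *If $y\in\Omega_H$ and $|u_1|\le3$, then $|\partial_1H(y)|\le K$.*

(G3) *If $y\in\Omega_H$ and $1\le|u_1|\le3$, then $\operatorname{sgn}(u_1)\,\partial_1H(y)\ge\frac12$.*

(G4) *Every subgradient $g$ of $H$ on $U$ satisfies $\|(g_2,\dots,g_n)\|\le\kappa$.*

**Proof:** 1) Take a non-concave blow-up $h$, with curves $p,\ell$, and translate so that $p\to0$. Either $p/\ell$ has a finite limit $u_\infty$, or $\|p\|/\ell\to\infty$ and $p/\|p\|$ has a limit $\tau$.

The lines on which $h$ is not concave form a non-empty open set. Among the lines of any fixed direction, almost all meet $\Sigma$ in a finite set. Since $n\ge2$, we can choose a line with both properties which, in the first case, misses $-u_\infty$ and, in the second, is not parallel to $\tau$. Let $e$ be its direction.

On this line $h$ is piecewise $C^2$ and not concave. So the line contains a point $u_0$ for which $\psi(r)=h(u_0+re)-h(u_0)$ satisfies one of the following:

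* $\psi'(0^+)>\psi'(0^-)$. Then put $\nu=1$.
* $u_0\notin\Sigma$, $\psi$ is $C^2$ near $0$, and $\psi''(0)>0$. Then put $\nu=2$.

Replace $p$ by $p+\ell u_0$, which moves $u_0$ to $0$. By the choice of the line, $\ell=O(\|p\|)$ and $\lim p/\|p\|$ is not parallel to $e$. After a linear change of variables, $e=e_1$ and this limit is $e_n$. Use $z=p_n$ as the parameter. Then $p=ze_n+o(z)$ and $\ell=O(z)$. By semi-algebraicity, $p'\to e_n$ and $0\le\ell'=O(1)$.

2) Put $\mu=\frac12(\psi'(0^+)+\psi'(0^-))$. For $r>0$ put $a=\frac12(\psi'(0^+)-\psi'(0^-))$ if $\nu=1$, and $a=\frac r2\psi''(0)$ if $\nu=2$. As $r\to0$,
$$\psi_r(\zeta):=\frac{\psi(r\zeta)-\mu r\zeta}{ar}\longrightarrow|\zeta|^\nu$$
uniformly on $[-R,R]$. The derivatives converge uniformly on $J$, where $J=\{1\le|\zeta|\le3\}$ if $\nu=1$ and $J=[-3,3]$ if $\nu=2$. For small $r$ the set $rJe_1$ misses $\Sigma$.

3) Let $A=\operatorname{diag}(1,\epsilon,\dots,\epsilon)$ and put
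$$H(y)=\frac{f(Ay)-\mu y_1}{a},\qquad \hat p(z)=A^{-1}p(\epsilon z),\qquad\hat\ell(z)=r\ell(\epsilon z).$$
For $y=\hat p(z)+\hat\ell(z)u$ we have
$$\frac{H(y)-H(\hat p(z))}{\hat\ell(z)}=\frac{f_{\epsilon z}(rAu)-\mu ru_1}{ar},\qquad \partial_1H(y)=\frac{\partial_1f_{\epsilon z}(rAu)-\mu}{a}.$$
Let $z\to0$ and then $\epsilon\to0$. The first expression tends to $\psi_r(u_1)$, uniformly for $\|u\|\le R$. By Lemma 2 the second tends to $\psi_r'(u_1)$, uniformly for those $u$ with $u_1\in J$.

Choose $r$, then $\epsilon$, then $U$, and finally $z_0$ small. This gives (G1) and (G3), and it gives (G2) with $K=7$ if $\nu=2$. Let $L$ be a Lipschitz constant of $f$ near $0$. If $\nu=1$, then $a$ does not depend on $r$, and (G2) holds with $K=1+(L+|\mu|)/a$. Property (G4) holds once $\epsilon L/a\le\kappa$. Finally $\hat p'\to e_n$ and $0\le\hat\ell'=O(\epsilon)$, so $\hat p$ and $\hat\ell$ are the required maps. □

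## 5 Necessity of a strict standard model

**Theorem 1.** *Let $n\ge2$ and let $f:\mathbb R^n\to\mathbb R$ be locally Lipschitz and semi-algebraic. Fix any parameters with $c<C$ and $\underline t=0$. The following are equivalent:*

1. *$f\in\mathscr S$.*
2. *$f$ is upper $C^1$.*
3. *For every affine variant of $f$, every accumulation point of every run is critical.*

*If these conditions fail, there are an affine variant $F$ and a non-empty open set of initial data $(x^1,t_1^\sharp)$ with the following property. For all these data and every constant backtracking factor $\beta\in[\theta,\Theta]$, some choice of admissible matrices makes the run jam, with all iterates and trial points in $\Omega_F$.*

The idea is to keep the search direction at a small angle to the axis of a groove. Long steps then hit the wall and are rejected. Because the stepsize is memorized, no later trial step is long enough to leave the groove.

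**Proof:** Propositions 1 and 2 give $1\Leftrightarrow2$ and $1\Rightarrow3$. We assume $f\notin\mathscr S$ and prove the last assertion.

1) *Constants.* Rescale so that $c<1<C$. Fix $0<\eta\le1/100$ with $C^{-2}\le1-4\eta$ and $1+4\eta\le c^{-2}$. If $G\ne0$ and $\|\xi+G\|\le4\eta\|G\|$, then $\xi=-P^{-1}G$ for an admissible $P$. Indeed, take $P^{-1}=I+E$, where $E$ is a multiple of a reflection with $EG=-\xi-G$.

With $K$ from Proposition 3, put
$$b=\frac{\gamma\eta}{20},\qquad S=\frac{12}{\eta},\qquad T=\frac{8S}{b\theta},\qquad R=3+S+2T(K+1).$$
Apply Proposition 3 with this $R$, and with $\kappa$ small in terms of these constants. Put $F(y)=H(y)+by_n$. This is a positive multiple of an affine variant of $f$, and the multiple is irrelevant. By (G4), $F$ has no critical point in $U$.

Call a state $(y,t^\sharp)$ *trapped* if $y\in\Omega_F$ and
$$y=p(z)+\ell(z)(u_1,u_\perp,0),\quad 0<z<z_0,\quad |u_1|\le3,\quad\|u_\perp\|\le S,\quad t^\sharp\le T\ell(z).$$
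Here $u_\perp\in\mathbb R^{n-2}$ is absent if $n=2$. The trapped states have non-empty interior. We show that a suitable admissible matrix takes each trapped state to a trapped state. The resulting run stays in $U$, so it jams by Lemma 1.

2) *The direction.* Write $\ell=\ell(z)$, $G=\nabla F(y)$ and $N=\|G\|$. By (G2) and (G4), $b/2\le N\le K+1$. With $\operatorname{sgn}0=1$, choose $\xi$ within distance $\kappa N$ of
$$\big(-G_1-\eta N\operatorname{sgn}G_1,\ -\eta Nu_\perp/S,\ -G_n\big)$$
such that $y+\beta^kt^\sharp\xi\in\Omega_F$ for all $k\ge0$. The last requirement excludes only a null set of $\xi$.

For small $\kappa$ we have $\|\xi+G\|\le4\eta N$, so $\xi$ comes from an admissible matrix. Moreover,
$$\tfrac12N\le\|\xi\|\le\tfrac32N,\qquad -G^\top\xi\ge\tfrac12N\|\xi\|,\qquad -\xi_1\operatorname{sgn}G_1\ge|G_1|+\tfrac\eta2\|\xi\|,\qquad\xi_n<0. \tag{3}$$

Write the accepted step as $t\xi=\ell s$, and put $\zeta=u_1+s_1$. Since $t\le T\ell$, we have $\|s\|\le2T(K+1)$. So (G1) applies at both ends of the step, and the acceptance test yields
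$$|\zeta|^\nu\le|u_1|^\nu+2\kappa+\big(b-\tfrac12\gamma N\big)\|s\|. \tag{4}$$

3) *The step stays inside the groove.* We claim that
$$\|s\|\le S,\qquad|\zeta|\le3-b\|s\|,\qquad\|u_\perp+s_\perp\|\le S-b\|s\|. \tag{5}$$

Suppose first that $|u_1|\le1$. By (3), $b\|s\|\le|s_1|/10\le(|\zeta|+1)/10$. Then (4) forces $|\zeta|\le2$, and so $b\|s\|\le1$.

Suppose next that $1\le|u_1|\le3$. By (G3) and (G4), $\frac12\le|G_1|\le N\le1.01|G_1|$. By (3), $s_1$ has the sign opposite to $u_1$, and $|s_1|\ge\|s\|/2$. If $|s_1|\le1$, this gives $|\zeta|\le3-\|s\|/2$. If $|s_1|>1$, then (4) gives $|\zeta|^\nu\le3^\nu-\gamma\|s\|/16$, whence $|\zeta|\le3-\gamma\|s\|/96$.

The second inequality in (5) thus holds in all cases. It implies $|s_1|\le6$, so the first follows from (3).

For the third, put $\alpha=\eta Nt/\ell$. Then $\eta\|s\|/2\le\alpha\le2\eta\|s\|\le S$, and $\|s_\perp+\alpha u_\perp/S\|\le2\kappa\|s\|$. Hence
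$$\|u_\perp+s_\perp\|\le S-\alpha+2\kappa\|s\|\le S-b\|s\|.$$

4) *The new state is trapped.* The new height is $z^+=z+\ell s_n$. It lies in $(0,z)$ because $s_n<0$ and $\ell\le\kappa z$. The bounds on $\ell'$ and $p'$ give
$$\ell(z^+)\ge(1-\kappa\|s\|)\ell\ge\ell/2,\qquad\|p(z^+)-p(z)-\ell s_ne_n\|\le\kappa\ell\|s\|.$$
If $(S+1)\kappa\le b$, then by (5) the new coordinates satisfy
$$|u_1^+|\le\frac{3-(b-\kappa)\|s\|}{1-\kappa\|s\|}\le3,\qquad \|u_\perp^+\|\le\frac{S-(b-\kappa)\|s\|}{1-\kappa\|s\|}\le S.$$
The new memorized stepsize is at most
$$\frac t\theta=\frac{\ell\|s\|}{\theta\|\xi\|}\le\frac{4S\ell}{\theta b}\le T\ell(z^+).$$
This completes the proof. □

## 6 Distance from criticality

We now prescribe the limit point and allow only tilts. Fix $\gamma,\tilde\gamma,\Gamma,\theta,\Theta$, and let $\underline t=0$. Define $D_f(\bar x,\chi)$ as the supremum of $\operatorname{dist}(0,\partial f(\bar x)+v)$ over those $v$ for which some run on $f(x)+v^\top x$ with $C/c=\chi$ converges to $\bar x$. The empty supremum is $0$.

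**Theorem 2.** *Let $n\ge2$, let $f$ be locally Lipschitz and definable, and let $\bar x\in\mathbb R^n$. For all sufficiently large $\chi$,*
$$\frac{\theta^5}{100}\,\chi\,\sigma_f(\bar x)\ \le\ D_f(\bar x,\chi)\ \le\ \frac{1}{\tilde\gamma-\gamma}\,\chi\,\sigma_f(\bar x).$$
*The lower bound holds for every oracle and every rule for selecting the backtracking factors.*

The upper bound is Proposition 2. For the lower bound let $\bar x=0$ and $\sigma=\sigma_f(0)>0$. Let $L$ be a Lipschitz constant of $f$ near $0$, and put
$$\delta=\theta^2/2,\qquad\epsilon=\sigma\delta^2/4.$$
We first find a curve along which the tangent is inaccurate over a whole range of step lengths.

**Lemma 4.** *There are orthogonal unit vectors $e,w$, a vector $g_0$, and Lipschitz maps $p:(0,z_0)\to\Omega_f$ and $\ell:(0,z_0)\to(0,\infty)$, with $\ell$ increasing and $w^\top p(z)=z$, such that $p\to0$, $\ell\to0$ and $\nabla f(p)\to g_0$ as $z\to0$, and*
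$$f(p(z)+se)-f(p(z))\ge s\big(g_0^\top e+\tfrac32\epsilon\big)\qquad\text{for }\delta\ell(z)\le s\le\ell(z). \tag{6}$$

**Proof:** 1) We claim that there are arbitrarily small $q$ and $\ell>0$, a unit vector $e$, and $g\in\partial f(q)$ with
$$f(q+se)-f(q)\ge s(g^\top e+3\epsilon)\qquad\text{for }\delta\ell\le s\le\ell. \tag{7}$$
Put $\sigma'=3\sigma/4$, so that $\sigma'\delta^2=3\epsilon$. Choose small $x$ and $\lambda>0$, and a unit vector $e$, with
$$m:=\frac{f(x+\lambda e)-f(x)}{\lambda}\ge f^\circ(x,e)+\sigma'.$$
The function $\psi(s)=f(x+se)-f(x)-ms$ vanishes at $0$ and at $\lambda$.

Suppose $\psi\ge-\sigma'\delta\lambda/2$ on $[0,\lambda]$. Then $\psi(s)+\sigma's\ge\sigma's/2$ for $\delta\lambda\le s\le\lambda$. So (7) holds with $q=x$, $\ell=\lambda$ and any $g\in\partial f(x)$.

Otherwise put $k=2\sigma'\delta/\lambda$. Then $\psi(s)+ks(\lambda-s)$ has a negative minimum over $[0,\lambda]$, attained at an interior point $s_0$. Put $q=x+s_0e$. Fermat's rule and the chain rule give $g\in\partial f(q)$ with $g^\top e=m-k(\lambda-2s_0)$. Minimality then reads
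$$f(q+se)-f(q)\ge sg^\top e+ks^2\qquad\text{for }-s_0\le s\le\lambda-s_0.$$
Reversing $e$ if necessary, we obtain (7) with $\ell=\lambda/2$.

2) There are non-zero points $p_i\to q$ in $\Omega_f$ with $\lim\nabla f(p_i)^\top e\le g^\top e$. So (7), with $2\epsilon$ in place of $3\epsilon$, holds at points of $\Omega_f\setminus\{0\}$. Curve selection gives a definable curve of such data $(p,e,\ell)$ along which
$$p\to0,\quad\ell\to0,\quad e\to e_0,\quad\nabla f(p)\to g_0,\quad p/\|p\|\to\tau.$$

Either $\ell=O(\|p\|)$ or $\ell/\|p\|\to\infty$. In the latter case, taking $s=\ell$ shows $f'(0,e_0)\ge g_0^\top e_0+2\epsilon$. We then replace $\ell$ by $8L\|p\|/(\delta\epsilon)$ and use
$$f(p+se_0)-f(p)\ge f(se_0)-f(0)-2L\|p\|.$$
In both cases $\ell=O(\|p\|)$, and uniformly for $\delta\ell\le s\le\ell$,
$$f(p+se_0)-f(p)\ge s\big(g_0^\top e_0+\tfrac74\epsilon-o(1)\big).$$

Hence (6) holds near the end of the curve for each fixed unit vector $e$ close to $e_0$. Choose such an $e$ not parallel to $\tau$, and a unit vector $w\perp e$ with $w^\top\tau>0$. Use $z=w^\top p$ as the parameter. The maps $p,\ell$ are definable and $O(z)$, so their derivatives are bounded near $0$. The monotonicity theorem shows that $\ell$ is increasing there. □

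**Proof of Theorem 2:** 1) *Steering.* Rescale so that $c^2=1/\chi$ and $C^2=\chi$. Given non-zero $G,d$ and $t>0$, put
$$\omega=\frac{-G^\top d}{\|G\|\|d\|},\qquad\lambda=\frac{\|d\|}{t\|G\|}.$$
There is an admissible $P$ with $d=-tP^{-1}G$ provided
$$\chi\omega\ge2\max\{\lambda,1/\lambda\}. \tag{8}$$
To see this, take orthonormal coordinates in a plane containing $G$ and $d$, such that $G/\|G\|=(1,0)$ and $-d/\|d\|=(\omega,\omega')$. Let $P^{-1}$ be the identity on the orthogonal complement, and on the plane let it be
$$\lambda\begin{pmatrix}\omega&\omega'\\ \omega'&(1+\omega'^2)/\omega\end{pmatrix}.$$
This block has determinant $\lambda^2$ and trace $2\lambda/\omega$. Its eigenvalues therefore lie in $[\lambda\omega/2,\,2\lambda/\omega]\subset[1/\chi,\chi]$.

Now put
$$M=\theta\epsilon\chi/5=\theta^5\sigma\chi/80,\qquad F(x)=f(x)+Mw^\top x,$$
and call $r=Mt^\sharp$ the *reach*. Put $B=1+1/(1-\theta)$ and $K=6B/\theta^2$. In what follows $\chi$ is large and all points are close to $0$.

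2) *Free moves.* Call $d$ a free move if $\|d\|\le Kr$ and $-w^\top d\ge rM^{-1/2}$. We claim that, at any point, a suitable $P$ makes $d$ the first trial step, and that this step has $\rho\ge\Gamma$.

Let $G\in\mathcal G$ maximize $G^\top d$. Since $\|G-Mw\|\le L$, we have $-G^\top d\ge r(\sqrt M-LK)$. With $t=t^\sharp$ this gives
$$\omega\lambda\ge\frac{M(\sqrt M-LK)}{(M+L)^2},\qquad\frac\omega\lambda\ge\frac{\sqrt M-LK}{MK^2}.$$
Both bounds have order $\chi^{-1/2}$, so (8) holds. For the resulting $P$, the step $d$ satisfies the optimality condition in step 2 of the algorithm. Furthermore $|\rho-1|\le2LK/(\sqrt M-LK)$, which proves the claim. A free move is thus accepted, and it multiplies the reach by $1/\theta$.

3) *Braking.* Suppose that
$$\text{the iterate is }p=p(z)\text{ and }\ \theta\ell/2\le r\le\ell,\ \text{ where }\ell=\ell(z). \tag{9}$$
Put $G=\nabla F(p)$ and $d_0=e-M^{-1}(g_0^\top e+\epsilon)w$. As $\chi\to\infty$ and $z\to0$, we have $G^\top d_0=-\epsilon+o(1)$. For the step $\ell d_0$ this gives
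$$\chi\omega=5/\theta+o(1),\qquad 1-o(1)\le\lambda\le2/\theta+o(1).$$
By (8) we can make $\ell d_0$ the first trial step. By (6), for $\delta\ell\le s\le\ell$,
$$F(p+sd_0)-F(p)\ge s\big(\epsilon/2-O(1/M)\big)>0.$$
Armijo backtracking therefore ends with a step $sd_0$ where $s<\delta\ell$. The new reach is less than $\delta r/\theta\le\theta\ell/2$.

4) *Return to the curve.* While $r<\theta^2\ell/2$, make the free move $r(e-M^{-1/2}w)$. After finitely many such moves, possibly none, we have $\theta^2\ell/2\le r<\theta\ell/2$. The reaches used sum to at most $\ell/(1-\theta)$. Hence the current point $x$ satisfies
$$\|x-p\|\le2B\ell,\qquad|w^\top x-z|\le B\ell M^{-1/2}.$$

Put $z^+=z-(B+1)\ell M^{-1/2}$. Since $p$ and $\ell$ are Lipschitz, for large $M$ we have
$$0<z^+<z,\qquad\ell/2\le\ell(z^+)\le\ell,\qquad\|p(z^+)-x\|\le3B\ell\le Kr.$$
Also $w^\top x-z^+\ge\ell M^{-1/2}$. So $p(z^+)-x$ is a free move. After it the reach lies in $[\theta\ell/2,\ell/2)$, and (9) holds at $z^+$.

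5) Start in a state (9) with small $z$, and repeat parts 3) and 4). The successive heights decrease. Their limit is $0$, for otherwise the decrements would be bounded away from $0$. All iterates of a cycle starting at height $z$ are $O(z)$, so the run converges to $0$. Finally, for large $\chi$,
$$\operatorname{dist}(0,\partial F(0))\ge M-L\ge\theta^5\sigma\chi/100.\qquad\square$$

## 7 The small stepsize safeguard

Both constructions rely on the memory of the stepsize. Without it the method works on a larger class.

**Theorem 3.** *Let $f$ be locally Lipschitz and let $\underline t>0$. If $\bar x$ is an accumulation point of a run and $-f$ is Clarke regular at $\bar x$, then $\bar x$ is critical.*

**Proof:** Regularity means $f'(\bar x,d)=\min_{g\in\partial f(\bar x)}g^\top d$. Since $f$ is locally Lipschitz, it follows that
$$f(\bar x+d)-f(\bar x)\le g^\top d+o(\|d\|)\quad\text{uniformly in }g\in\partial f(\bar x). \tag{10}$$
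Suppose $\eta=\operatorname{dist}(0,\partial f(\bar x))>0$. Then $x^j\to\bar x$ and $t_j\to0$.

Fix $0<r<\underline t$. For large $j$, the inner loop at $x^j$ rejects a trial step $d_j$ whose stepsize lies in $(\theta r,r]$. Along a subsequence, $d_j\to d$, and the subgradients in (1) tend to some $g\in\partial f(\bar x)$. Then
$$0<\|d\|\le r\|g\|/c^2,\qquad -g^\top d\ge\eta\|d\|/\chi,\qquad f(\bar x+d)-f(\bar x)\ge\gamma g^\top d.$$
With (10) this gives $(1-\gamma)\eta\|d\|/\chi\le o(\|d\|)$, which is impossible for small $r$. □

**Example 1.** The following function is modelled on an example of Spingarn [12]:
$$f(u,z)=\begin{cases}u^2/(2z^2)&\text{if }|u|<z^2,\\ \frac32z^2-|u|&\text{otherwise.}\end{cases}$$
It is continuous and semi-algebraic, with $|\partial_uf|\le1$ and $|\partial_zf|\le3|z|$. Away from the origin it is locally a minimum of finitely many smooth functions. At the origin, $\partial f(0)=[-1,1]\times\{0\}$ and $f'(0,d)=-|d_1|$. Hence $-f$ is regular everywhere, and the safeguarded method jams on no affine variant of $f$.

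However, the points $x=(0,z)$ and $y=(z^2,z)$ show that $\sigma_f(0)\ge\frac12$. So Theorems 1 and 2 produce jamming runs as soon as the stepsize is memorized.

## 8 Consequences and limiting examples

**Corollary 1.** *In the setting of Theorem 1, suppose $f$ is convex or everywhere differentiable. Then condition 3 holds if and only if $f$ is $C^1$.*

**Proof:** Inequality (2) gives $f'(x,d)\le g^\top d$ for all $d$ and all $g\in\partial f(x)$. Under either hypothesis this forces every $\partial f(x)$ to be a singleton, so $f$ is $C^1$. The converse is clear. □

**Example 2.** Let $f(u,z)=u^2z^2/(u^2+z^4)$, with $f(0)=0$. This function is locally Lipschitz and analytic off the origin. It is differentiable at the origin because $0\le f\le z^2$. The points used in Example 1 again give $\sigma_f(0)\ge\frac12$. So on a tilt of $f$, variable-metric Armijo descent with memorized stepsize can converge to a point where the gradient exists and is non-zero.

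**Remark 1.** The runs in Theorem 1 use $F$ only on a bounded set. Adding $[\|y\|^2-R]_+^k$, with $R$ and $k$ large, preserves them and makes the level sets bounded. The resulting function has the strong Kurdyka-Łojasiewicz property by [5]. It thus satisfies every hypothesis of [10, Thm. 2, item 4] except strictness.

**Example 3 (the metrics must be allowed to vary).** Put $B(r)=[1-r^2]_+^2$. On $\mathbb R^3$ let $f(x)=0$ for $x_3\le0$, and
$$f(x)=x_3^6\,B\big(x_1/x_3^6\big)\,B\big((x_2-x_3^2)/x_3^3\big)\qquad\text{for }x_3>0.$$
This semi-algebraic function is $C^1$ off the origin and is supported in the closed set
$$W=\{|x_1|\le x_3^6,\ |x_2-x_3^2|\le x_3^3\}.$$
Near $0$ we have $\nabla f(x)=O(1)e_1+O(\|x\|^3)$, so $f$ is locally Lipschitz. The points $(-z^6,z^2,z)$ and $(0,z^2,z)$ give $\sigma_f(0)\ge1$. Yet no run with $\underline t=0$ and a constant matrix jams on any affine variant of $f$.

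Indeed, after a change of variables such a run would be a run on $f(x)+v^\top x$ with a constant matrix $P$. By Proposition 2 its limit would be $0$. Take $a\ne0$ orthogonal to $P^{-1}v$ and $P^{-1}e_1$. By Lemma 1,
$$|a^\top x^j|\le\sum_{i\ge j}t_i\,O(\|x^i\|^3)=O(\|x^j\|^4).$$
Since $e_1^\top P^{-1}e_1>0$, we have $(a_2,a_3)\ne0$. Hence $|a^\top x|\ge k\|x\|^2$ on $W$ near $0$, for some $k>0$. So $x^j\notin W$ for large $j$.

From then on all steps are parallel to $P^{-1}v$. The iterates and trial points therefore approach $0$ on the line $\mathbb RP^{-1}v\subset a^\perp$, on which $f$ vanishes near $0$. Thus $\rho=1$ eventually, and the stepsizes increase. This contradicts $t_j\to0$.

**Remark 2.** The hypothesis $n\ge2$ is also needed. Let $f(x)=|x|$ and $\theta\ge\gamma$. Up to scaling and symmetry, a jamming run would be a sequence $x^j\downarrow0$ for $|x|+vx$ with $v>1$. A trial step of length $s$ at $x>0$ has $\rho\ge\min\{1,x/s\}$. It is rejected only if $s>x/\gamma$, and then the next trial step is longer than $x$. So every reduction of the stepsize leads to a negative iterate, and jamming is impossible.

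## 9 Conclusion

In dimension $n\ge2$, the upper $C^1$ functions form the largest class of locally Lipschitz semi-algebraic functions which is closed under affine variants and on which Noll's method with memorized stepsize cannot jam. In this sense the strictness hypothesis of [10] cannot be weakened. The small stepsize safeguard, which is dispensable within this class, strictly enlarges it. We have not determined the exact class for the safeguarded method.
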